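# The Memory Cost of High-Dimensional Online Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to calibrate $d$-dimensional forecasts online. The harmonic algorithm of Fishelson and Mohri calibrates $d$ binary events to accuracy $\varepsilon$ in $d^{O(1/\varepsilon)}$ rounds, but it stores its entire history. We show that this cost is unavoidable, even with nearly exponentially many rounds. For fixed $\varepsilon,\tau\in(0,1)$, the least memory that achieves $\varepsilon$-calibration within $\exp(d^\tau)$ rounds is $d^{(1-\tau)/\varepsilon\pm O(1)}$ bits. Multi-class forecasting behaves differently: we obtain its optimal $d^{O(1/\varepsilon)}$ horizon with $e^{O(1/\varepsilon)}d\log^2d$ bits.

More generally, in high dimensions we determine the minimax calibration error, up to absolute constants, as a joint function of memory and horizon for the cube, the simplex, and $\ell_q$ balls with $q\ge2$. The lower bounds hold for randomized forecasters against oblivious adversaries. One deterministic algorithm, a tree of short harmonic forecasters, matches all of them.

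## 1 Introduction

A weather service that issues rain probabilities for $d$ cities is judged on the days when it repeats itself. Calibration asks that, over all days with the same vector of probabilities, the observed rain frequencies be close to that vector. With one city, few forecasts are worth making, and repeating one is easy. With many cities, a forecast is a long string, and issuing it again means having kept it. This paper asks how much a calibrated forecaster has to keep.

Calibration against an adversary has been known to be possible since Foster and Vohra [FV98], but the classical algorithms need a number of rounds exponential in $d$. The tree algorithms of Peng [Pen25] and of Fishelson, Golowich, Mohri, and Schneider [FGMS25] do better, using only a few running averages per level of a tree over time. They reach error $\varepsilon$ in $d^{\widetilde O(1/\varepsilon^2)}$ rounds for *multi-class* forecasting (the simplex $\Delta_d$ with the $\ell_1$ norm), and in $\exp(\widetilde O(1/\varepsilon^2))$ rounds on the Euclidean ball. For *multi-event* forecasting (the cube $[0,1]^d$ with the $\ell_\infty$ norm), their guarantee is still exponential in $d$.

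The harmonic algorithm of Fishelson and Mohri [FM26] needs only $d^{O(1/\varepsilon)}$ rounds on the cube and the simplex, and $\exp(O(1/\varepsilon))$ rounds on the ball. Zou [Zou26] and Tang [Tan27] proved that these horizons are optimal in high dimensions, and found the constants in the exponents. However, the harmonic algorithm replays every forecast it has ever made, and over $T$ rounds it stores $O(dT)$ numbers [FM26, Appendix B]. We determine how far this can be reduced.

**Our results.** The answer differs sharply between the cube and the simplex, although both have horizon $d^{\Theta(1/\varepsilon)}$.

**Theorem 1.1 (Principal consequences).**

*(a) Multi-event. Fix $\varepsilon,\tau\in(0,1)$. For all large $d$, the least memory with which $\varepsilon$-calibration is achievable at some horizon $T\le\exp(d^\tau)$ lies between $d^{(1-\tau)/\varepsilon-12}$ and $d^{(1-\tau)/\varepsilon+4}$ bits.*

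*(b) Multi-class. For all $d\ge2$ and $\varepsilon\in(0,1)$, $\varepsilon$-calibration is achievable in $d^{O(1/\varepsilon)}$ rounds with $e^{O(1/\varepsilon)}d\log^2d$ bits.*

*(c) Euclidean. Fix an integer $\kappa\ge4$. For all large $d$ and $d^{-1/20}\le\varepsilon\le\log^{-2}d$, the least horizon at which $\varepsilon$-calibration is achievable with $d^\kappa$ bits is $\exp(\Theta(1/(\kappa\varepsilon^2\log d)))$.*

By (a) with $\tau=\varepsilon$, every multi-event forecaster with a polynomial horizon needs $d^{1/\varepsilon-13}$ bits. Since $(50d)^{1/\varepsilon}$ rounds suffice [Tan27], recording the whole history is optimal up to a fixed power of $d$. By (c), the exponent $1/\varepsilon^2$ of the Euclidean tree algorithm is necessary with polynomial memory, up to logarithmic factors.

| Setting | Unlimited memory [FM26, Zou26, Tan27] | $S$ bits (this work) |
|---|---|---|
| Multi-event | $\dfrac{\log d}{\log T}$ | $\dfrac{\log(d/\log T)}{\log S}$ |
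| Multi-class | $\dfrac{\log d}{\log T}$ | $\dfrac{\log d}{\log T}+\sqrt{\dfrac{\log d}{\log S\,\log T}}$ |
| Euclidean | $\dfrac1{\log T}$ | $\dfrac1{\sqrt{\log S\,\log T}}$ |

*Table 1: The order of the minimax average error after $T$ rounds in high dimensions.*

**Setting.** Let $\mathcal Y\subseteq\mathbb R^d$ be a compact convex subset of the unit ball of a norm $\|\cdot\|$. On round $t=0,\dots,T-1$, the forecaster announces a finitely supported distribution $\mu_t$ on $\mathcal Y$ and then sees $y_t\in\mathcal Y$. As in [FM26], its error is
$$\mathsf{Cal}_T=\sum_p\Big\|\sum_t\mu_t(p)(y_t-p)\Big\|.$$

A deterministic *$S$-bit forecaster* has a state $\sigma_t\in\{0,1\}^S$. It announces $\mu_t=F_t(\sigma_t)$ and moves to $\sigma_{t+1}=U_t(\sigma_t,y_t)$, where $F_t,U_t$ are arbitrary maps. A randomized forecaster is a distribution over deterministic ones. Thus computation, the clock, and random bits are free, and the support of $\mu_t$ may be arbitrarily large. Forecasters that report a single sampled forecast are a special case.

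For integers $T\ge2$ and $S\ge1$, define
$$V(T,S)=\inf_{S\text{-bit forecasters}}\ \sup_{y_0,\dots,y_{T-1}}\ \mathbb E\,\mathsf{Cal}_T/T .$$
We call $\varepsilon$-calibration achievable if $V(T,S)\le\varepsilon$. Our algorithm is deterministic, so its guarantees also hold against adaptive adversaries. Logarithms are natural, and $c,C$ denote positive absolute constants.

**The full tradeoff.** Our main theorem is the following.

**Theorem 1.2 (Memory versus rounds).** *Let $d$ exceed an absolute constant, and let $d^4\le S\le T$.*

*(a) For the cube, if $\log T\le d/\log^8S$, then*
$$\frac{\log(d/\log T)-7\log\log S-C}{\log S+10\log d}\le V(T,S)\le\frac{\log(d/\log T)+C\log\log S}{\log S-3\log d}.$$
*In particular, $V(T,S)=\Theta(\log(d/\log T)/\log S)$.*

*(b) For the simplex, if $\log T\le d^{1/8}$, then*
$$V(T,S)=\Theta\Big(\frac{\log d}{\log T}+\sqrt{\frac{\log d}{\log S\,\log T}}\Big).$$

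*(c) For the unit ball $B_q^d$ with the $\ell_q$ norm, if $2\le q\le\frac14\log d$ and $\log T\le d^{1/8}$, then*
$$V(T,S)=\Theta\big(q\,(\log S)^{-1+1/q}(\log T)^{-1/q}\big).$$

*All implied constants are absolute.*

**Why is memory needed?** The adversary displays fresh random data at every time scale. A forecast cannot anticipate this data. If its uses span only a few scales, the data shown after its first uses produces a detectable error.

To avoid this, a forecast must spread its weight over many scales. Some noticeable part of that weight then lies in an interval much shorter than the forecast's lifetime. The forecast must encode the data of this interval, and the forecaster must carry that data until the later uses. With $S$ bits it can do so for only about $S$ intervals at a time. Hence only about $\log S$ scales are useful.

On the cube, every scale can have its own coordinates at no cost in norm, so extra rounds help only by exhausting the coordinates. On the ball and the simplex, the scales share a budget of squared norm or entropy. Our algorithm exploits this budget by running harmonic forecasters of short length at every level of a tree.

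**Related work.** Lower bounds from randomly labeled trees originate with Peng [Pen25]. Zou [Zou26] and Tang [Tan27] combine such trees with hidden random tests that detect all future outcomes. Our suffix tests are localized versions of theirs, and our cube construction uses Tang's idea of hiding how long an event lasts. Their bounds decay like $1/\log T$. What is new in our lower bound is the assignment of each forecast to its own window of scales, together with a second family of tests that can be passed only by remembering.

Our algorithm mixes tree levels as in [DDFG24, PR24, Pen25, FGMS25], with the algorithm of [FM26] as its subroutine. The analysis needs versions of the harmonic guarantee that improve when the outcomes vary little.

Bounded-memory strategies have been studied for approachability [LS03] and for weak and smooth calibration [MSA07, FH18]. Memory–regret tradeoffs for the experts problem appear in [SWXZ22, PZ23, PR23]; there, memory near-linear in the dimension already suffices for optimal regret. Theorem 1.1(a) is closer in form to Raz's theorem on parity learning [Raz16]. We know of no earlier memory lower bound for calibration in the regime of fixed accuracy and high dimension.

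**Organization.** Section 2 proves a lower bound for abstract outcome sources. Section 3 constructs a source for each geometry. Section 4 gives the matching algorithm and proves Theorems 1.1 and 1.2. Section 5 transfers the lower bound to Blackwell approachability.

## 2 A General Lower Bound

Fix integers $B\ge2$ and $n\ge k\ge1$. Identify the rounds $0,\dots,B^n-1$ with the leaves of the complete $B$-ary tree of depth $n$, and identify each node with the interval of rounds below it. A *window* is a node of depth at most $n-k$. Its *cells* are its $B^k$ descendants $k$ levels down. Each cell $I$ has exactly one window $J$, and we write
$$I^+=\{t\in J:t\ge\min I\}.$$
A *test* is a vector of dual norm at most one.

**Definition 2.1.** Let $\alpha,\beta\in(0,1]$, $\theta\in(0,\frac14]$, and $\delta>0$. A *source* is a finitely supported joint distribution of outcomes $y_0,\dots,y_{B^n-1}\in\mathcal Y$ and of two tests for each cell $I$: a *suffix test* $f_I$ and a *cell test* $g_I$. For every window $J$, every cell $I$ of $J$, and every fixed $p\in\mathcal Y$, we require the following.

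- *Visibility.* For each $t\in J$, each of the inequalities
$$\langle f_I,y_t\rangle\ge\alpha\mathbf 1\{t\in I^+\}-\theta,\qquad\langle g_I,y_t\rangle\ge\beta\mathbf 1\{t\in I\}-\theta$$
fails with probability at most $\delta$.
- *Freshness.* Given the outcomes before round $\min I$, we have $\Pr[\langle f_I,p\rangle>\theta]\le\delta$.
- *Locality* (required only if $k<n$). Let $J'$ be a child of $J$. Given the outcomes outside $J'$, the tests $g_I$ of the cells $I\subseteq J'$ are independent, and each satisfies $\Pr[\langle g_I,p\rangle>\theta]\le\delta$.

**Theorem 2.2.** *Suppose a source exists with $\delta\le\theta^2/(n^2B^{2k+1})$, and suppose that either $k=n$ or $B^{k-2}\ge nS/\theta^2$. Then, for $B^{n-1}\le T\le B^n$,*
$$V(T,S)\ge\frac{\alpha\beta}{\alpha+\beta}-9\theta .$$

*Proof.* By averaging, it suffices to bound the expected error of a deterministic forecaster on the source. Set $\mu_t=0$ for $t\ge T$. Put $\rho=\alpha\beta/(\alpha+\beta)$ and $\eta=\theta/n$. We may assume $\rho\ge9\theta$. For each forecast $p$ with weight $W_p=\sum_t\mu_t(p)>0$, define the distribution $\pi_p(t)=\mu_t(p)/W_p$ on rounds.

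**Assign a window to each forecast.** Start at the root. As long as the current node $J$ has depth less than $n-k$ and has a child $J'$ with $\pi_p(J\setminus J')<\eta$, move to that child. This ends at a window $J_p$ with $\pi_p(J_p)\ge1-\theta$. Unless the cells of $J_p$ are single rounds,
$$\pi_p(J_p\setminus J')\ge\eta\quad\text{for every child }J'\text{ of }J_p.\tag{1}$$

**Assign a test to each forecast.** For a cell $I$ of a window $J$, let $J'$ be the child of $J$ containing $I$. Define the *witness rounds* of its two tests by
$$E(f_I)=\{t\in J:t\le\min I\},\qquad E(g_I)=J\setminus J'.$$
Define their *signals* to be the functions $\alpha\mathbf 1_{I^+}$ and $\beta\mathbf 1_I$, respectively.

Let $I$ be the first cell of $J_p$ such that the cells up to and including $I$ have $\pi_p$-mass at least $\eta$. Then $\pi_p(I^+)\ge1-2\theta$. Choose a test $b_p$ as follows.

- If $I$ is a single round, take $b_p=f_I$.
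- Otherwise, if $\alpha\pi_p(I^+\setminus I)\ge\beta\pi_p(I)$, take the suffix test of the next cell.
- Otherwise, take $b_p=g_I$.

Since $\max\{\alpha x,\beta x'\}\ge\rho(x+x')$ for $x,x'\ge0$, the signal $s_p$ of $b_p$ satisfies the first inequality below:
$$\sum_t\pi_p(t)s_p(t)\ge\rho(1-2\theta),\qquad\pi_p(E(b_p))\ge\eta.\tag{2}$$
The second follows from the choice of $I$ in the first two cases, and from (1) in the third.

Call $p$ *informed* if $\langle b_p,p\rangle>\theta$. We will show that informed forecasts have expected total weight at most $3\theta T$. For each test $b$, define
$$X(b)=\sum_{t\in E(b)}\mu_t\{p:\langle b,p\rangle>\theta\}.$$
By (2), the informed forecasts assigned to $b$ have total weight at most $X(b)/\eta$.

**Suffix tests cannot be anticipated.** For $t\le\min I$, the distribution $\mu_t$ is determined by the outcomes before $\min I$. Freshness therefore gives $\mathbb EX(f_I)\le\delta|J|$.

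**Few cell tests can be remembered.** Cell tests are assigned only when $k<n$, so assume this. Call a cell $I$ of $J$ *remembered* if $X(g_I)>B^k\delta|J|$.

Fix a child $J'$ of $J$, and condition on the outcomes outside $J'$. The announcements before $J'$ are now fixed. Those after $J'$ are determined by the state $\sigma$ at the end of $J'$. For each fixed $\sigma\in\{0,1\}^S$, let $N_\sigma$ count the cells in $J'$ that would be remembered under the corresponding announcements.

By locality and Markov's inequality, $N_\sigma$ is a sum of $B^{k-1}$ independent indicators, each with mean at most $B^{-k}$. Thus $\mathbb E2^{N_\sigma}\le(1+B^{-k})^{B^{k-1}}\le2$. Jensen's inequality gives
$$\mathbb E\max_\sigma N_\sigma\le\log_2\sum_\sigma\mathbb E2^{N_\sigma}\le S+1\le2S.$$
This bounds the expected number of remembered cells in $J'$, whichever state is actually reached.

The windows have total length at most $nB^n\le nBT$. So the remembered cells have expected total length at most
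$$2SB^{1-k}\cdot nBT\le2\theta^2T.$$
If $b_p=g_I$, then (2) gives $\pi_p(I)\ge\rho/2\ge4\theta$. The forecasts assigned to $g_I$ thus have total weight at most $|I|/(4\theta)$. Hence those assigned to the cell tests of remembered cells have expected weight at most $\theta T$.

Each window has $2B^k$ tests, so the remaining informed forecasts have expected weight at most
$$\frac1\eta\cdot2B^{2k}\delta\cdot nBT\le2\theta T.$$

**Sum the errors.** Call a round $t<T$ *faulty* if a visibility inequality fails at $t$ for some test of some window containing $t$. The expected number of faulty rounds is at most $2nB^k\delta T\le\theta T/2$. Since $|\langle b_p,y\rangle|\le1$ on $\mathcal Y$, every $p$ and $t<T$ satisfy
$$\langle b_p,y_t-p\rangle\ge s_p(t)-2\theta-\mathbf 1\{t\notin J_p\}-2\cdot\mathbf 1\{t\text{ faulty}\}-\mathbf 1\{p\text{ informed}\}.$$
Multiply by $\mu_t(p)$ and sum. The left side becomes at most $\mathsf{Cal}_T$. Taking expectations gives
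$$\mathbb E\,\mathsf{Cal}_T/T\ge(\rho-2\theta)-2\theta-\theta-\theta-3\theta=\rho-9\theta.\qquad\square$$

We always apply the theorem with the following parameters.

**Corollary 2.3.** *Let $S\ge d$ and $2\le B\le d^2$, and set*
$$n=\lceil\log_BT\rceil,\qquad k=\min\{n,\ 2+\lceil\log_B(d^2S)\rceil\}.$$
*Then $n\le3\log T$ and $k\log B\le\log S+8\log d$. If $n\le d$, every source with $\theta\ge d^{-1/2}$ and $\delta\le S^{-24}$ gives $V(T,S)\ge\alpha\beta/(\alpha+\beta)-9\theta$.*

*Proof.* We have $n\le1+\log_2T\le3\log T$ and $B^k\le B^3d^2S\le d^8S\le S^9$. Thus $\theta^2/(n^2B^{2k+1})\ge S^{-24}$. If $k<n$, then $B^{k-2}\ge d^2S\ge nS/\theta^2$. $\square$

## 3 Geometric Lower Bounds

For a non-root node $I$, let
$$A(I)=\{t\in\operatorname{parent}(I):t\ge\min I\}.$$
For a cell $I$ of a window $J$, let $\mathcal C(I)$ consist of $I$ and the next sibling, if there is one, of each ancestor strictly between $I$ and $J$. Then $\mathcal C(I)$ has at most $k$ nodes, their depths are distinct, and the sets $A(I')$ for $I'\in\mathcal C(I)$ partition $I^+$. Unused coordinates are set to zero throughout.

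### 3.1 Multi-Event Forecasting

**Proposition 3.1.** *For the cube, all large $d$, all $S\ge d$, and all $T\ge2$,*
$$V(T,S)\ge\frac{\log(d/\log T)-7\log\log S-C}{\log S+10\log d}.$$
*This holds even with outcomes in $\{0,1\}^d$.*

*Proof.* For a large absolute constant $C_1$, set
$$R=\Big\lfloor\frac d{C_1\log T\log^7S}\Big\rfloor,\qquad B=R^2,\qquad\theta=\log^{-2}S,\qquad m=\lceil48\log^5S\rceil.$$
If $R<2$, the claimed bound is negative for a suitable $C$. So assume $R\ge2$, which also ensures $n\le d$ and $\theta\ge d^{-1/2}$.

Give each depth $1,\dots,n$ its own $m$ *pools* of $2R\lceil1/\theta\rceil$ coordinates each, and $m$ further *label coordinates*. For large $C_1$, this uses at most $d$ coordinates.

**Cell tests.** Each non-root node $I$ draws an independent uniform sign vector $u_I$ on the label coordinates of its depth. During $I$, these coordinates display $(1+u_I)/2$. Put $g_I=u_I/m$.

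The pairing $\langle g_I,y_t\rangle$ is an average of $m$ independent terms in $[-1,1]$, with mean $\frac12\mathbf 1\{t\in I\}$. For fixed $p$, the pairing $\langle g_I,p\rangle$ is such an average with mean zero. The vector $u_I$ affects no outcome outside $I$. Hoeffding's inequality therefore gives visibility and locality with $\beta=\frac12$ and $\delta=e^{-\theta^2m/2}\le S^{-24}$.

**Suffix tests.** We run a version of Tang's hidden-duration construction independently in each pool. Divide the children of every internal node into $R$ consecutive *periods* of $R$ children each. At the first round of a period, $R+1$ events start in each pool belonging to the depth of these children:

- one *long* event, which is live until the parent node ends;
- for each node $I$ of the period, one *short* event, which is live only before round $\min I$.

Each event receives an independent uniform coordinate of its pool. A coordinate of $y_t$ equals $1$ exactly when some live event has received it. At most $2R$ events are live in a pool at once.

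For a node $I$ and the $j$th pool of its depth, let $v_{I,j}=e_{\rm long}-e_{\rm short}$. These are the basis vectors of the long event of its period and of its own short event.

Outside $A(I)$, these two events are either both live or both not live. Exchanging their coordinates preserves the distribution, fixes all outcomes outside $A(I)$, and negates $v_{I,j}$. Hence $v_{I,j}$ is symmetric given any collection of outcomes outside $A(I)$.

For $t\in A(I)$, the long event is live and the short one is not. The short event's coordinate is occupied by a live event with probability at most $\theta$. So $\mathbb E\langle v_{I,j},y_t\rangle\ge1-\theta$.

Now define
$$f_I=\frac1{2km}\sum_{I'\in\mathcal C(I)}\sum_{j=1}^mv_{I',j}.$$
Then $\|f_I\|_1\le1$ and $\mathbb E\langle f_I,y_t\rangle\ge\frac1{2k}\mathbf 1\{t\in I^+\}-\theta/2$.

The summands of $f_I$ lie in distinct pools. These pools are independent, and they remain so given the outcomes before $\min I$. Under that conditioning, each summand is symmetric. Each summand contributes at most $1/(2km)$ in absolute value to a pairing with a point of the cube. By Hoeffding's inequality, a one-sided deviation of $\theta/2$ has probability at most $e^{-\theta^2km/2}\le\delta$. This proves visibility and freshness with $\alpha=1/(2k)$.

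**The bound.** Corollary 2.3 gives $V(T,S)\ge\frac1{2k+2}-9\theta$, where
$$(2k+2)\log R=(k+1)\log B\le\log S+10\log d.$$
Finally, $\log R\ge\log(d/\log T)-7\log\log S-C$, and $9\theta\le C/(\log S+10\log d)$. $\square$

### 3.2 Norm Balls and Multi-Class Forecasting

**Proposition 3.2.** *Let $d$ be large, $S\ge d$, and $S,T\le\exp(d^{1/8})$. For $B_q^d$ with $2\le q\le\frac14\log d$,*
$$V(T,S)\ge c\,q\,(\log S)^{-1+1/q}(\log dT)^{-1/q}.$$
*For the simplex,*
$$V(T,S)\ge c\,\frac{\log d}{\log dT}+c\sqrt{\frac{\log d}{\log S\,\log dT}}.$$

*Proof.* We construct three sources, each with
$$\beta=\alpha\ge\frac1{100n},\qquad\theta=\frac\alpha{100},\qquad\delta\le3e^{-c\theta^2\sqrt d}.$$
Since $n\le3d^{1/8}$, we have $\theta^2\sqrt d\ge cd^{1/4}$. So Corollary 2.3 applies for large $d$ and gives error at least $\alpha/3$.

In each source, every non-root node $I$ draws an independent uniform sign vector $u_I$ that affects only outcomes in $A(I)$. The test $g_I$ depends only on $u_I$, and $f_I$ depends only on the vectors of nodes inside $I^+$. If $k<n$, then $k\ge3$, so for a cell $I$ the set $A(I)$ lies inside one child of its window. Freshness and locality therefore reduce to the unconditional bound $\Pr[\langle b,p\rangle>\theta]\le\delta$ for each test $b$ and each fixed $p$.

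**The ball $B_q^d$.** Take $B=\lfloor e^q\rfloor$ and $m=\lceil\sqrt d\rceil$. Reserve a *slot* of $m$ coordinates for each pair consisting of a depth and a position among siblings. This uses $nBm\le d/2$ coordinates. The vector $u_I$ lives on the slot of $I$. Define
$$y_t=\frac1{(nBm)^{1/q}}\sum_{I:\,t\in A(I)}u_I,\qquad f_I=\frac1{(km)^{1-1/q}}\sum_{I'\in\mathcal C(I)}u_{I'},\qquad g_I=\frac{u_I}{(km)^{1-1/q}}.$$
Each sum uses distinct slots, so all norm constraints hold.

The restriction of $p\in B_q^d$ to at most $km$ coordinates has Euclidean norm at most $(km)^{1/2-1/q}$. So $\langle b,p\rangle$ is a Rademacher sum with variance at most $1/(km)$, and it exceeds $\theta$ with probability at most $e^{-\theta^2m/2}$.

For visibility, condition on the vectors appearing in $y_t$. A node $I'$ of the test with $t\in A(I')$ contributes exactly
$$\alpha=(nB)^{-1/q}k^{-1+1/q}.$$
The other nodes contribute a Rademacher sum of the kind just bounded. The claim follows from $B^{1/q}\le e$, $n\le2\log(dT)/q$, and $k\le18\log S/q$.

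**Restricting the simplex.** Both simplex sources have outcomes in
$$\mathcal Y_0=\{y\in\Delta_d:\|y\|_\infty\le d^{-1/2}\}.$$
Replace each forecast $p$ by a nearest point $p'\in\mathcal Y_0$. The average outcome $\nu$ of $p$ lies in $\mathcal Y_0$, so $\|\nu-p'\|_1\le2\|\nu-p\|_1$. The replacement costs no memory, and merging equal forecasts cannot increase the error. We may therefore work in $\mathcal Y_0$ at the cost of a factor of two. Every $p\in\mathcal Y_0$ has $\|p\|_2^2\le d^{-1/2}$.

**The first simplex term.** This is the unlimited-memory bound of [Zou26], which we rederive in our parameter range. Use the slots above with $B=\lfloor d^{1/4}\rfloor$. Let $x_t=\frac1{nm}\sum_{I\ni t}u_I$, and let $y_t=(x_t^+,x_t^-)\in\mathcal Y_0$ list its positive and negative parts.

Let $\mathcal D(I)$ consist of the nodes of $\mathcal C(I)$ and all their later siblings. These nodes partition $I^+$ and occupy distinct slots. Put
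$$f_I=\sum_{I'\in\mathcal D(I)}(u_{I'},-u_{I'}),\qquad g_I=(u_I,-u_I).$$
A pairing with a fixed point of $\mathcal Y_0$ is a Rademacher sum with variance at most $d^{-1/2}$. A node of the test that contains $t$ contributes exactly $1/n$ to the pairing with $y_t$. As before, we obtain a source with $\alpha=1/n\ge c\log d/\log(dT)$.

**The second simplex term.** Take $B=2$, sign vectors $u_I\in\{\pm1\}^d$, and $\lambda=\min\{1,\sqrt{\log d/(8n)}\}$. Define a stopped multiplicative cascade by $Z_{\rm root}(i)=1$ and
$$Z_I(i)=Z_{P}(i)\big(1+\lambda u_I(i)\mathbf 1\{Z_P(i)\le d^{1/4}\}\big),\qquad P=\operatorname{parent}(I).$$
The coordinates are independent, and
$$0\le Z_I(i)\le2d^{1/4},\qquad\mathbb EZ_I(i)=1,\qquad\mathbb EZ_I(i)^2\le(1+\lambda^2)^n\le d^{1/8}.$$
Write $Z_t$ for the vector at leaf $t$. Let $y_t=Z_t/\|Z_t\|_1$ if $\|Z_t\|_1\ge d/2$, and let $y_t$ be uniform otherwise. For large $d$, we have $y_t\in\mathcal Y_0$.

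With $a=1/\sqrt{2k}$, both tests have the form
$$b(i)=\sin\Big(a\sum_{I'\in\mathcal D}u_{I'}(i)\Big),$$
where $\mathcal D=\mathcal D(I)$ for $f_I$ and $\mathcal D=\{I\}$ for $g_I$. Here $|\mathcal D|\le k+1$. The entries $b(i)\in[-1,1]$ are independent and symmetric, so $\Pr[\langle b,p\rangle>\theta]\le e^{-\theta^2\sqrt d/2}$ for $p\in\mathcal Y_0$.

If $t$ lies in no node of $\mathcal D$, then $b$ is independent of $Z_t$, and $\mathbb E[b(i)Z_t(i)]=0$. Otherwise $t$ lies in exactly one $I'\in\mathcal D$. Let $P$ be its parent. Averaging over the other nodes of $\mathcal D$, and then over the nodes below $I'$, gives
$$\begin{aligned}\mathbb E[b(i)Z_t(i)]&=\sin a\,(\cos a)^{|\mathcal D|-1}\,\lambda\,\mathbb E\big[Z_P(i)\mathbf 1\{Z_P(i)\le d^{1/4}\}\big]\\&\ge0.9a\cdot\tfrac34\cdot\lambda(1-d^{-1/8})\ge\frac\lambda{5\sqrt k}.\end{aligned}$$

Set $\alpha=\lambda/(10\sqrt k)$. By Hoeffding's inequality, except with probability $3e^{-c\theta^2\sqrt d}$, we have $d/2\le\|Z_t\|_1\le2d$, and $\langle b,Z_t\rangle/d$ is at least its mean minus $\theta/2$. Together these imply visibility. Finally, $k\le C\log S$ and $\lambda\ge c\sqrt{\log d/\log(dT)}$, which gives the second term. $\square$

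## 4 Harmonic Forecasting on a Tree

We first recall the harmonic algorithm [FM26, Algorithm 1], run for $M\ge2$ steps on outcomes $z_0,\dots,z_{M-1}$. Let
$$K_{ts}=\frac1{2(t-s)-1},\qquad h_t=\sum_{j=0}^{t-1}\frac1{2j+1}.$$
Put $P_{st}=|K_{ts}|/h_{s+1}$ for $t\le s$, and $Q_{ts}=K_{ts}/h_t$ for $s<t$. All other entries are zero. The algorithm makes an arbitrary first forecast. At step $t\ge1$, it puts weight $Q_{ts}$ on $p_s=\sum_rP_{sr}z_r$.

We use the bound of [FM26, Lemma 3.2 and its footnote]: for every real $q\ge2$ and every $x\in\mathbb R^M$,
$$\|Kx\|_q\le Cq\|x\|_q,\qquad\|K^{\mathsf T}x\|_q\le Cq\|x\|_q.\tag{3}$$

**Algorithm 1: Harmonic replay on a tree** (arity $M\ge2$, depth $L\ge1$).

1. Divide time into epochs of $M^L$ rounds. View each epoch as a complete $M$-ary tree.
2. At each internal node, run a fresh copy of the harmonic algorithm. Its steps are the node's $M$ children, and its outcome at a step is the average outcome during that child.
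3. On each round, announce the uniform mixture of the current distributions of the $L$ copies at the round's ancestors.

**Theorem 4.1.** *For $T\ge M^L$, Algorithm 1 can be implemented with $O(dML\log(dT))$ bits so that every outcome sequence satisfies*
$$\frac{\mathsf{Cal}_T}T\le\frac{2M^L}T+\frac4M+\frac\Phi{\log M},$$
*where*
$$\Phi=\begin{cases}x+C\log x,\quad x=\log(8+d/L),&\text{for the cube},\\C\big(\sqrt{(\log d)/L}+(\log d)/L\big)&\text{for the simplex},\\CqL^{-1/q}&\text{for }B_q^d,\ q\ge2.\end{cases}$$

### 4.1 Two Variance-Sensitive Estimates

The first lemma bounds the cost of normalizing the harmonic weights by the variation of the outcomes.

**Lemma 4.2.** *Let $\bar z$ be the average of $z_0,\dots,z_{M-1}\in\mathcal Y$, and let $w_t=z_t-\bar z$. Define*
$$\mathcal H=\frac1M\sum_s\Big\|\sum_tK_{ts}w_t\Big\|,\qquad\mathcal V=\Big(\frac1M\sum_t\|w_t\|^2\Big)^{1/2}.$$
*Then the harmonic algorithm satisfies*
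$$\frac{\mathsf{Cal}_M}M\le\frac2M+\frac{2\mathcal H+C\mathcal V}{\log M}.$$

*Proof.* Put $h=h_M\ge\frac12\log M$, and write $h(Q-P^{\mathsf T})=K+E$. Thus $E_{ts}=(h-h_t)Q_{ts}$ for $s<t$, and $E_{ts}=-(h-h_{s+1})P_{st}$ for $t\le s$. Since $\sum_tP_{st}(z_t-p_s)=0$, the triangle inequality gives
$$\mathsf{Cal}_M\le2+\frac1h\sum_s\Big\|\sum_t(K+E)_{ts}\big(w_t-(p_s-\bar z)\big)\Big\|.\tag{4}$$

Let $\ell_t=1+\log\frac M{t+1}$. From $\frac1{2j+1}\le\frac12\log\frac{j+1}j$ for $j\ge1$, we get $h-h_{t+1}\le\ell_t-1$. Hence $h-h_t\le\ell_t$ and $h/h_{t+1}\le\ell_t$. It follows that
$$\Big|\sum_tK_{ts}\Big|=|h_{M-1-s}-h_{s+1}|\le\ell_s+\ell_{M-1-s},$$
$$\sum_t|E_{ts}|\le(h-h_{s+1})\Big(1+\frac h{h_{s+1}}\Big)\le2\ell_s^2.$$

Set $a_t=\|w_t\|$ and $\bar a_s=\sum_tP_{st}a_t\ge\|p_s-\bar z\|$. We also have $\sum_{s,t}|E_{ts}|a_t\le\sum_t\ell_ta_t+\sum_s\ell_s\bar a_s$. So the sum in (4) is at most
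$$M\mathcal H+\sum_t\ell_ta_t+\sum_s(4\ell_s^2+\ell_{M-1-s})\bar a_s.$$

Now $\bar a_s\le\ell_sv_s$, where $v_s=\frac1h\sum_{t\le s}|K_{ts}|a_t$. The matrix defining $v$ has row and column sums at most one, so $\|v\|_2\le\|a\|_2=\sqrt M\,\mathcal V$. Moreover,
$$\frac1M\sum_t\ell_t^6\le\int_0^1(1+\log(1/x))^6\,dx\le C.$$
By Cauchy–Schwarz, the last two sums are at most $CM\mathcal V$. $\square$

The second lemma gives the exact leading constant for the cube. Tang [Tan27] obtains the unlimited-memory constant from an exponential tail bound for the Hilbert transform. We need a version that is proportional to $\sum_tw_t^2$. The proof adapts the classical argument for exponential integrability of conjugate functions [Zyg59].

**Lemma 4.3.** *Let $w_0,\dots,w_{M-1}\in[-\omega,1-\omega]$ for some $\omega\in[0,1]$, and put $x_s=2\sum_tK_{ts}w_t$. For every $0<\lambda<1$,*
$$\sum_{s:\,|x_s|>C}e^{\lambda|x_s|}\le\frac C{1-\lambda}\sum_tw_t^2.$$

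*Proof.* For $\operatorname{Im}\zeta>0$, let
$$G(\zeta)=\int_0^M\frac{w_{\lfloor r\rfloor}}{r-\zeta}\,dr,\qquad G(x+\mathrm i)=u(x)+\mathrm iv(x).$$
All integrals below are along the line $\operatorname{Im}\zeta=1$. The function $v/\pi$ is a Poisson average of $0$ and the $w_t$, so $v\in[-\pi\omega,\pi(1-\omega)]$. Plancherel's theorem gives $\int|G|^2\le C\sum_tw_t^2$.

The function $\Psi=e^{\lambda G}-1-\lambda G$ is analytic and is $O(|\zeta|^{-2})$ on $\operatorname{Im}\zeta\ge1$. So $\int\Psi=0$ by Cauchy's theorem. With $\varphi=\lambda\pi(\frac12-\omega)$, we have
$$\cos(\lambda v-\varphi)\ge\cos(\lambda\pi/2)\ge1-\lambda.$$
Where $|G|\le1$, we have $|\Psi|\le|G|^2$. Where $|G|>1$, we have $|1+\lambda G|\le2|G|^2$. Hence, pointwise,
$$\operatorname{Re}(e^{-\mathrm i\varphi}\Psi)\ge(1-\lambda)e^{\lambda u}\mathbf 1\{|G|>1\}-2|G|^2.$$
Integrating, and repeating the argument for $-w$, gives
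$$\int_{|u|>1}e^{\lambda|u|}\le\frac C{1-\lambda}\sum_tw_t^2.$$

For $x\in[s,s+1)$ and $r\in[t,t+1)$, the kernel $\frac{r-x}{(r-x)^2+1}$ of $u$ differs from $2K_{ts}$ by $O(1/(1+(t-s)^2))$. Thus $|u(x)-x_s|$ is bounded by an absolute constant on $[s,s+1)$, and the lemma follows. $\square$

### 4.2 Geometric Bounds

*Proof of Theorem 4.1.*

**Memory.** Replace each outcome by a point of $\mathcal Y\cap\frac1{dM}\mathbb Z^d$ within distance $2/M$. To do so, round toward zero; on the simplex, return the lost mass to the last coordinate. This changes the average error by at most $2/M$, so from now on we assume the outcomes are rounded.

For each of the $L$ current ancestors, store the sum of the outcomes seen so far in each of its $M$ children. These $dML$ numbers take $O(\log(dT))$ bits each, and they determine the announcement exactly.

**Reduction to one node.** An incomplete last epoch contributes at most $2M^L$ to the error. Consider a complete epoch, and let $\bar y_J$ be the average outcome during a node $J$. The copy at $J$ contributes its own residual vectors, multiplied by $|J|/(ML)$.

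Let $\mathbb E_J$ average over a uniform depth in $\{0,\dots,L-1\}$ and a uniform node of that depth. By the triangle inequality and Lemma 4.2, the average error in the epoch is at most
$$\frac2M+\frac{\mathbb E_J[2\mathcal H_J+C\mathcal V_J]}{\log M}.$$
Here $\mathcal H_J$ and $\mathcal V_J$ are formed from $w_t=\bar y_{J_t}-\bar y_J$, where $J_t$ is the $t$th child of $J$. It remains to bound the numerator by $\Phi$.

Let $Y_j$ be the average outcome on the depth-$j$ ancestor of a uniform round of the epoch. This is a martingale in $\mathcal Y$, and
$$\mathbb E_J\frac1M\sum_t\|w_t\|_q^q=\frac1L\sum_{j=1}^L\mathbb E\|Y_j-Y_{j-1}\|_q^q.\tag{5}$$

**The ball $B_q^d$.** Applying (3) in each coordinate, together with the power-mean inequality, gives
$$\mathcal H_J+\mathcal V_J\le Cq\Big(\frac1M\sum_t\|w_t\|_q^q\Big)^{1/q}.$$
The map sending a scalar function to its martingale differences has norm at most $1$ from $L_2$ to $\ell_2(L_2)$, and at most $2$ from $L_\infty$ to $\ell_\infty(L_\infty)$. By Riesz–Thorin interpolation, (5) is at most $2^q/L$. Jensen's inequality gives the claim.

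**The cube.** Here $\mathcal V_J\le1$. By orthogonality of martingale differences, (5) with $q=2$ is at most $d/L$. Applying Lemma 4.3 in each coordinate gives
$$\mathbb E_J\frac1M\sum_s\exp\Big(2\lambda\Big\|\sum_tK_{ts}w_t\Big\|_\infty\Big)\le e^C+\frac{Cd}{(1-\lambda)L}.$$
Take $\lambda=1-1/x$, where $x=\log(8+d/L)\ge2$. Jensen's inequality yields
$$2\,\mathbb E_J\mathcal H_J\le\frac x{x-1}\big(x+\log(Cx)\big)\le x+C\log x.$$

**The simplex.** Let $D_J=\frac1M\sum_t\mathrm{KL}(\bar y_{J_t}\|\bar y_J)$. This equals the entropy of $\bar y_J$ minus the average entropy of its children. The entropies telescope over the depths, so $\mathbb E_JD_J\le(\log d)/L$. Pinsker's inequality gives $\mathcal V_J\le\sqrt{2D_J}$.

For each coordinate $i$, let $\sigma_s(i)$ be the sign of $\sum_tK_{ts}w_t(i)$. Let $\phi_t(i)$ be $\sum_sK_{ts}\sigma_s(i)$ minus its average over $t$. Both $w$ and $\phi$ sum to zero over $t$, so
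$$\mathcal H_J=\frac1M\sum_{t,i}w_t(i)\phi_t(i)=\frac1M\sum_{t,i}\bar y_{J_t}(i)\phi_t(i).$$
By (3), $\frac1M\sum_t|\phi_t(i)|^r\le(Cr)^r$ for every integer $r\ge2$. Expanding the exponential gives
$$\frac1M\sum_te^{\lambda\phi_t(i)}\le e^{C\lambda^2}\qquad(0<\lambda\le c).$$

Now apply the variational inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^F$ with $F=\lambda\phi$, $\nu(t,i)=\bar y_{J_t}(i)/M$, and $\nu'(t,i)=\bar y_J(i)/M$. It gives $\lambda\mathcal H_J\le D_J+C\lambda^2$. Average over $J$ and take $\lambda=\min\{c,\sqrt{(\log d)/L}\}$. $\square$

### 4.3 Proofs of the Main Theorems

*Proof of Theorem 1.2.* The lower bounds are Propositions 3.1 and 3.2, since $\log(dT)\le2\log T$.

For the upper bounds, take $M=\lceil S/d^3\rceil\ge d$, and let $L$ be the largest integer with $dM^L\le T$. Then $L\ge1$, and
$$\log M\ge\log S-3\log d\ge\tfrac14\log S,\qquad L\ge\frac{\log(T/d)}{2\log M}\ge\frac{\log T}{3\log S}.$$
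In all three parts $\log T=o(d)$. So the memory is $O(dM\log^2T)\le d^3M/2\le S$ for large $d$. The first two error terms in Theorem 4.1 total at most $6/d$, which each claimed bound absorbs. Substituting the bounds on $L$ and $\log M$ proves (b) and (c).

For (a), we have $x\le\log(d/\log T)+\log\log S+C$ and $\log x\le C\log\log S$. The two bounds in (a) have the same order because $\log(d/\log T)\ge8\log\log S$. $\square$

*Proof of Theorem 1.1.* (a) Put $\xi=(1-\tau)/\varepsilon$. The lower bound is trivial if $\xi<12$. Otherwise take $S=\lfloor d^{\xi-11}\rfloor\ge d$. Uniformly over $T\le\exp(d^\tau)$, Proposition 3.1 gives
$$V(T,S)\ge\frac{1-\tau-o(1)}{\xi-1}>\varepsilon.$$
For $S=\lfloor d^{\xi+4}\rfloor$ and $T=\lfloor\exp(d^\tau)\rfloor$, Theorem 1.2(a) gives
$$V(T,S)\le\frac{1-\tau+o(1)}{\xi+1}<\varepsilon.$$

(b) Apply Theorem 4.1 with $M=\lceil e^{C/\varepsilon}\rceil$, $L=\lceil\log d\rceil$, and $T=M^{L+1}$. Then $\Phi=O(1)$.

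(c) Let $S=d^\kappa$ and $\Lambda=1/(\varepsilon^2\log S)$, so that $\kappa^{-1}\log^3d\le\Lambda\le d^{1/10}$. Theorem 1.2(c) gives $V(T,S)\le\varepsilon$ at $T=\lceil e^{C\Lambda}\rceil$. Proposition 3.2 gives $V(T,S)>\varepsilon$ for every $T\le e^{c\Lambda}$. $\square$

## 5 High-Dimensional Approachability

The approachability problem that motivated [FM26] is *orthant calibration*. The learner announces a distribution over labels $o\in\{\pm1\}^D$ and then sees an outcome in $[-1,1]^D$. Its average error is the weighted mean, over labels, of the $\ell_\infty$ distance from the label's average outcome to the orthant with signs $o$.

Fishelson and Mohri report an adversary that defeats a particular tree-based strategy for this problem [FM26, Appendix G]. Our lower bound applies to every strategy with small memory.

**Corollary 5.1.** *Fix $\varepsilon,\tau\in(0,1)$. For all large $D$, every learner with expected average orthant error at most $\varepsilon$ at some horizon $T\le\exp(D^\tau)$ uses at least $D^{(1-\tau)/\varepsilon-12}$ bits.*

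*Proof.* Let $r=\lceil\log D\rceil$ and $d=\lfloor D/r\rfloor$. Given $y\in[0,1]^d$, show the learner the vector $(y_i-j/r)_{i\le d,\,1\le j\le r}$, padded with zeros. Convert a label $o$ into the forecast
$$p_i=\frac1r\max\big(\{0\}\cup\{j:o_{ij}=+1\}\big).$$
Let $\nu\in[0,1]^d$ be the average outcome of $o$, and let $\Delta$ be the distance from its image to the orthant. Then $p_i-\Delta\le\nu_i\le p_i+1/r+\Delta$ for every $i$.

We thus obtain a multi-event forecaster with the same memory and expected average error at most $\varepsilon+1/r$. Put $\xi=(1-\tau)/\varepsilon$; the claim is trivial unless $\xi\ge12$. With $S=\lfloor D^{\xi-11}\rfloor$, Proposition 3.1 gives error at least $(1-\tau-o(1))/(\xi-1)$. This exceeds $\varepsilon+1/r$ for large $D$. $\square$

## References

[DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. STOC 2024.

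[FGMS25] M. Fishelson, N. Golowich, M. Mohri, and J. Schneider. High-dimensional calibration from swap regret. NeurIPS 2025. arXiv:2505.21460.

[FH18] D. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 2018.

[FM26] M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

[FV98] D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[LS03] E. Lehrer and E. Solan. No-regret with bounded computational capacity. Discussion paper, Northwestern University, 2003.

[MSA07] S. Mannor, J. Shamma, and G. Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning*, 2007.

[Pen25] B. Peng. High dimensional online calibration in polynomial time. FOCS 2025.

[PR23] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

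[PR24] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.

[PZ23] B. Peng and F. Zhang. Online prediction in sub-linear space. arXiv:2207.07974.

[Raz16] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. FOCS 2016.

[SWXZ22] V. Srinivas, D. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. arXiv:2204.09837.

[Tan27] J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.

[Zou26] Zou, 2026. The optimal multi-class horizon, as described in [Tan27], where it is cited as Zou (2026b).

[Zyg59] A. Zygmund. *Trigonometric Series*, second edition, Chapter VII. Cambridge University Press, 1959.
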